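\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\hr}{\mathcal H}
\newcommand{\jr}{\mathcal J}
\newcommand{\kr}{\mathcal K}
\newcommand{\cn}{\mathcal N}
\newcommand{\cs}{\mathcal S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Limiting Error of Correlation-Assisted Codes below Capacity
for Finite-Dimensional Arbitrarily Varying Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

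\begin{abstract}
Boche and N\"otzel showed that a correlated source suffices to achieve the
randomness-assisted capacities of a finite arbitrarily varying quantum channel.
Our main result determines the least error that a given finite classical source
allows. At every positive rate below the randomness-assisted capacity, for
messages as well as for entanglement, this error converges to the value of an
explicit finite game. The game depends on the channel through a single integer,
its multi-letter order of symmetrizability. At block length $l$ the deviation is
exponentially small, uniformly over sources whose sender alphabet has at most
$2^{cl}$ letters, where $c>0$ depends on channel and rate. All systems have
finite dimension. The jammer does not see the channel input, but may use
entangled states and observe a component of the source.\\
For symmetrizable channels and such rates we deduce that error $\lambda$ costs
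$J^{-1}\log(1/\lambda)+O(\log\log(1/\lambda))$ samples of a memoryless source in
the limit of long blocks, provided that a single-letter quantity $J$ is positive.
If $J=0$, the error cannot vanish. For a source hidden from the jammer, $J$ is the
doubly minimized R\'enyi mutual information of order $1/2$.\\
Finally, for sources that vary with $l$ and have subexponential sender alphabets,
we give a necessary and sufficient condition for achieving the
randomness-assisted capacities.
\end{abstract}

\section{Introduction and Historical Remarks}

An arbitrarily varying quantum channel has two inputs. One belongs to a sender who
wants to transmit messages or entanglement to a receiver, and the other to a jammer
who wants to prevent this. Sender and receiver fix a code for $l$ channel uses. The
jammer then chooses his input, knowing the code but not the transmitted signal. If
he picks one of finitely many channels for each use, one speaks of a finite AVQC
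\cite{abbn}. We work in the more general model of \cite{bdnw}, abbreviated QAVC, in
which he supplies an arbitrary joint state of $l$ finite-dimensional systems.

If the channel is symmetrizable, the jammer can imitate the sender, and reliable
transmission without assistance is impossible \cite{ericson,cn,abbn}. With unlimited
secret common randomness one obtains the capacities $\overline C_{\rm random}$ for
messages and $\mathcal A_{\rm random}$ for entanglement. We study three resources
between these extremes.

\medskip\noindent
\textbf{1) A finite key.} Sender and receiver share a uniformly distributed secret
with $K$ values.

\medskip\noindent
\textbf{2) Hidden correlation.} The sender observes $X$, the receiver observes $Y$,
and the jammer knows only the distribution of $(X,Y)$.

\medskip\noindent
\textbf{3) Exposed correlation.} In addition, the jammer observes a variable $Z$
correlated with $(X,Y)$. This is the natural model when the source is a public
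phenomenon, such as a satellite signal.

\medskip
Extending a classical theorem of Ahlswede and Cai \cite{ac}, Boche and N\"otzel
\cite[Theorems 2 and 3]{bn13} proved that a hidden source with $I(X,Y)>0$, sampled
once every $r$ channel uses, achieves $\overline C_{\rm random}$ and
$\mathcal A_{\rm random}$ on every finite AVQC. Their proof consumes $O(\log l)$
samples, a count that Wiese and Boche made explicit for classical multiple-access
channels \cite{wb}. Later work treats a jammer who knows the codeword \cite{bcc} and
bosonic channels \cite{ns}. These two models lie outside ours.

The closest quantitative result is in \cite{bn14}. For a symmetrizable finite AVQC,
the number of key values needed for error $\lambda$ is shown there to lie between
$1/(2\lambda)$ and a multiple of $1/\lambda$ that depends on channel and rate. The
same paper asks for the exact trade-off between error, block length and the amount of
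\emph{correlation}. We determine this trade-off below capacity, up to a term that is
exponentially small in the block length, for sources of sufficiently small rate. We
now describe the three results and their background.

\medskip
First, consider the following game. The jammer looks at $Z$ and writes down $L$ false
values of $X$. These are shuffled together with the true value, and the receiver must
pick out the true entry with the help of $Y$. Let $\Lambda_L(p)$ be his minimax
probability of failure, where $p$ is the law of $(X,Y,Z)$. Theorem \ref{thm:main}
states that at every positive rate below the randomness-assisted capacity, the least
error of a code assisted by $p$ is $\Lambda_L(p)$ up to an exponentially small term,
as long as $X$ takes at most $2^{cl}$ values. Here $L$ is the number of senders that
the jammer can imitate at once. The limit does not depend on the rate, and it is the
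same for average error, maximal error and entanglement infidelity. To our knowledge
this is new for classical channels as well.

The number $L$ is a multi-letter quantum version of the symmetrizability that governs
list decoding for classical channels, due to Blinovsky, Narayan and Pinsker \cite{bnp}
and Hughes \cite{hughes}. Our code sends a key in a prefix, as in Ahlswede's
elimination technique \cite{ahlswede}. Resolving a list by means of a shared secret is
also a known idea, see Langberg \cite{langberg}. To obtain the exact error we need
more than a list code: the false entries of the list must be almost independent of
the true one. This is akin to non-malleability \cite{dpw,cg}. We construct such codes,
with list size $L+1$, against an entangled jammer.

\medskip
Second, we evaluate the game (Theorem \ref{thm:game}). A key with $K\ge L$ values
gives exactly $L/(2K)$, which closes the gap in \cite{bn14} in the limit of long
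blocks. For $L\geq1$ and $n$ independent samples of a source, the value is
$2^{-nJ(p)}$ up to a factor $O(\sqrt n)$, with an additive quantity $J$. For hidden
sources $J$ is the dependence measure $J_{1/2}$ of Lapidoth and Pfister \cite{lp} and
of Tomamichel and Hayashi \cite{th}. For exposed sources, $J=0$ is a symmetry
condition related to Maurer's simulatability \cite{maurer}.

\medskip
Third, we find how little correlation is enough on a symmetrizable channel
(Theorem \ref{thm:amount}). For sources $p_l$ with subexponential sender alphabets, a
positive randomness-assisted capacity is achieved exactly when $J(p_l)\to\infty$. Thus
in the theorems of \cite{bn13} the number of samples may grow arbitrarily slowly, or
the correlation per sample may fade with $l$ down to a sharp threshold. For one sample
per $r$ channel uses, with $r$ large enough for the given channel, rate and source
alphabet, the optimal error exponent is exactly $J(p)/r$.

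\medskip
Sections \ref{sec:notation} and \ref{sec:definitions} contain notation and definitions,
and Section \ref{sec:results} states the results. Theorem \ref{thm:main} is proved in
Sections \ref{sec:lower} to \ref{sec:upper}. The other two theorems follow in Sections
\ref{sec:game} and \ref{sec:amount}.

\section{Notation}\label{sec:notation}

Hilbert spaces are complex and finite-dimensional, and alphabets are finite and
nonempty. We write $\cs(\hr)$ for the states on $\hr$, $\mathcal C(\hr,\kr)$ for the
quantum channels from $\hr$ to $\kr$, $\mathfrak P(\bX)$ for the distributions on
$\bX$, and $[N]=\{1,\dots,N\}$. The operator norm is $\|\cdot\|$ and the
Hilbert--Schmidt norm is $\|\cdot\|_2$. The logarithm $\log$ has base two. For a
channel $\mathcal M$ on $\mathbb C^M$ with Kraus operators $A_i$, the entanglement
fidelity of the maximally mixed state is $F_e(\mathcal M)=\sum_i|M^{-1}\tr A_i|^2$.

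Deleting the entry with index $j$ from $(x_0,\dots,x_L)$ gives the tuple $x_{-j}$. The
set of multisets of size $k$ with elements in $\bU$ is $\bU^{(k)}$, and $u+v$ is the
multiset $v$ with one further copy of $u$.

We use two inequalities for operators on a space of dimension $D$. If $G_1,\dots,G_N$
are independent random operators with $0\le G_i\le\one$, then
\cite[Theorem 5.1.1]{tropp}
\begin{equation}\label{eq:chernoff}
\E\Big\|\sum_iG_i\Big\|\le2\Big\|\sum_i\E G_i\Big\|+\ln D .
\end{equation}
If $G_1,\dots,G_N$ are fixed and self-adjoint with $\|G_i\|\le1$, and the $\xi_i$ are
independent, centred and $[-1,1]$-valued, then
\begin{equation}\label{eq:khintchine}
\E\Big\|\sum_i\xi_iG_i\Big\|\le\sqrt{2N\ln(2D)} .
\end{equation}
For uniform signs this is \cite[Theorem 4.1.1]{tropp}. In general, draw signs
independently with conditional means $\xi_i$. They are independent and uniform, and
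Jensen's inequality gives \eqref{eq:khintchine}.

\section{Definitions}\label{sec:definitions}

A QAVC is a channel $\cn\in\mathcal C(\hr\otimes\jr,\kr)$. For a jammer state
$\sigma\in\cs(\jr^{\otimes l})$ we put $\cn_\sigma:=\cn^{\otimes l}(\,\cdot\otimes\sigma)$.
Finite AVQCs are the special case in which $\cn$ measures $\jr$ in a fixed basis and
applies a channel depending on the outcome. Classical-quantum and classical channels
with finite alphabets are included in the same way.

\begin{definition}
A \emph{source} is a distribution $p\in\mathfrak P(\bX\times\bY\times\bZ)$. Its three
components are given to sender, receiver and jammer before the transmission. It is
\emph{hidden} if $|\bZ|=1$ and \emph{trivial} if all three alphabets are singletons.
\end{definition}

A source describes everything that is observed for one block. The $((X,Y),r)$ codes of
\cite{bn13} thus use the hidden source $p^{\otimes\lfloor l/r\rfloor}$.

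\begin{definition}
A \emph{$p$-assisted $(l,M)$ message code} consists of states
$\rho_{x,m}\in\cs(\hr^{\otimes l})$ and POVMs $(D_{y,m})_{m\in[M]}$ on
$\kr^{\otimes l}$. Its average error is
\[
\max_{(\sigma_z)}\ \frac1M\sum_{m=1}^M\sum_{x,y,z}p(x,y,z)
\big(1-\tr\{D_{y,m}\cn_{\sigma_z}(\rho_{x,m})\}\big),
\]
where $\sigma_z\in\cs(\jr^{\otimes l})$ for $z\in\bZ$. Its maximal error is obtained by
replacing the average over $m$ by a maximum. A \emph{$p$-assisted $(l,M)$ entanglement
code} consists of channels $\mathcal P_x\in\mathcal C(\mathbb C^M,\hr^{\otimes l})$ and
$\mathcal R_y\in\mathcal C(\kr^{\otimes l},\mathbb C^M)$. Its error is
\[
\max_{(\sigma_z)}\ \sum_{x,y,z}p(x,y,z)
\big(1-F_e(\mathcal R_y\circ\cn_{\sigma_z}\circ\mathcal P_x)\big).
\]
We label the three criteria by $\bullet\in\{\mathrm{av},\mathrm{max},\mathrm{ent}\}$.
The infimum of the error over all $p$-assisted $(l,M)$ codes with $M\ge2^{lR}$ is
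$\eps_\bullet(l,R,p)$.
\end{definition}

\begin{definition}
A code is \emph{unassisted} if its source is trivial. It is a \emph{random code} if its
source is hidden and satisfies $X=Y$, on an alphabet of any size. The supremum of the
rates at which random codes have vanishing average error is
$\overline C_{\rm random}(\cn)$, and the corresponding supremum for entanglement is
$\mathcal A_{\rm random}(\cn)$. We set
\[
C_{\rm av}(\cn)=C_{\rm max}(\cn):=\overline C_{\rm random}(\cn),\qquad
C_{\rm ent}(\cn):=\mathcal A_{\rm random}(\cn).
\]
\end{definition}

The next definition isolates the property of the channel that enters our formula.

\begin{definition}\label{def:order}
Let $k\ge0$. The QAVC $\cn$ is \emph{symmetrizable of order $k$} if for every $l$ and
every finite family $(\rho_a)_{a\in\bA}$ in $\cs(\hr^{\otimes l})$ there is a map
$\sigma:\bA^k\to\cs(\jr^{\otimes l})$ such that
\begin{equation}\label{eq:omega}
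\omega(a_0,\dots,a_k):=\cn_{\sigma(a_1,\dots,a_k)}(\rho_{a_0})
\end{equation}
is invariant under all permutations of its $k+1$ arguments. The supremum of these $k$
is $L(\cn)$.
\end{definition}

Order $0$ always holds, and order $k\geq1$ implies order $k-1$ by freezing $a_k$. For a
finite AVQC, order $1$ is the symmetrizability of \cite{abbn}. We therefore call $\cn$
symmetrizable if $L(\cn)\ge1$. We now turn to the source.

\begin{definition}
An \emph{$L$-rule} is a function $t:\bX\times\bX^L\times\bY\to[0,1]$ that is symmetric
in its $L$ middle arguments and satisfies
\[
\sum_{j=0}^Lt(x_j;x_{-j};y)\le1\qquad\text{for all }x_0,\dots,x_L,y .
\]
For a classical channel $q$ from $\bZ$ to $\bX^L$ let
\[
S(t,q):=\sum_{x_0,\dots,x_L,y,z}p(x_0,y,z)\,q(x_1,\dots,x_L|z)\,t(x_0;x_1,\dots,x_L;y).
\]
The value of the \emph{selection game} is $\Lambda_L(p):=1-\max_t\min_qS(t,q)$.
\end{definition}

This is a finite linear program, and $\Lambda_0(p)=0$.

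\begin{definition}
For a classical channel $q$ from $\bZ$ to $\bX$ let
$P_q(x,x',y):=\sum_zp(x,y,z)q(x'|z)$ and $\tilde P_q(x,x',y):=P_q(x',x,y)$. We define
\[
\beta(p):=\max_q\sum_{x,x',y}\sqrt{P_q(x,x',y)\tilde P_q(x,x',y)},\qquad
J(p):=-\log\beta(p).
\]
\end{definition}

\section{Main Results}\label{sec:results}

Our main theorem reduces the coding problem to the selection game.

\begin{theorem}\label{thm:main}
Let $\cn$ be a QAVC, $\bullet\in\{\mathrm{av},\mathrm{max},\mathrm{ent}\}$ and
$0<R<C_\bullet(\cn)$. Then $L:=L(\cn)$ is finite. There are $c>0$ and $l_0$, depending
only on $\cn$, $\bullet$ and $R$, such that for all $l\ge l_0$ and all sources $p$ with
$|\bX|\le2^{cl}$,
\begin{equation}\label{eq:main}
\big(1-L^22^{-lR}\big)\Lambda_L(p)\ \le\ \eps_\bullet(l,R,p)\ \le\ \Lambda_L(p)+2^{-cl}.
\end{equation}
The lower bound holds for every $l$ and every source. In particular, every fixed source
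satisfies
\[
\lim_{l\to\infty}\eps_\bullet(l,R,p)=\Lambda_L(p).
\]
\end{theorem}

Some bound on $|\bX|$ is necessary, see Remark \ref{rem:alphabet}. If $L=0$, the theorem
says that no source is needed. For $L\ge1$ the game can be evaluated as follows.

\begin{theorem}\label{thm:game}
Let $L\ge1$ and let $p,p'$ be sources.
\begin{enumerate}
\item[(a)] $\frac14\beta(p)^2\le\Lambda_L(p)\le\frac L2\beta(p)$.
\item[(b)] $J(p\otimes p')=J(p)+J(p')$, and there is $c_p>0$ such that for all $n\geq1$
\[
c_p\,n^{-1/2}\,2^{-nJ(p)}\le\Lambda_L(p^{\otimes n})\le\tfrac L2\,2^{-nJ(p)} .
\]
\item[(c)] $0\le J(p)\le\log|\bX|$, and $J(p)=0$ if and only if $P_q=\tilde P_q$ for some
$q$. If $p$ is hidden, then $\beta(p)$ is the squared operator norm of the matrix
$(\sqrt{p(x,y)})_{x,y}$, and $J(p)>0$ if and only if $I(X,Y)>0$.
\item[(d)] The trivial source has $\Lambda_L=L/(L+1)$. A hidden uniform key with
$K\ge L$ values has $\Lambda_L=L/(2K)$.
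\end{enumerate}
\end{theorem}

Together the two theorems give the amount of correlation that reliable transmission
requires.

\begin{theorem}\label{thm:amount}
In the situation of Theorem \ref{thm:main}, let $\cn$ be symmetrizable.
\begin{enumerate}
\item[(a)] If the sources $p_l$ satisfy $\log|\bX_l|=o(l)$, then
$\eps_\bullet(l,R,p_l)\to0$ if and only if $J(p_l)\to\infty$.
\item[(b)] If the sources $p_l$ have a common sender alphabet and $n_l=O(l)$, then
$\eps_\bullet(l,R,p_l^{\otimes n_l})\to0$ if and only if $n_lJ(p_l)\to\infty$.
\item[(c)] For every source $p$ and every positive integer $r\ge c^{-1}\log|\bX|$,
\[
\lim_{l\to\infty}-\frac1l\log\eps_\bullet\big(l,R,p^{\otimes\lfloor l/r\rfloor}\big)
=\frac{J(p)}r .
\]
\item[(d)] If $J(p)>0$, the least $n$ with
$\lim_l\eps_\bullet(l,R,p^{\otimes n})\le\lambda$ is
\[
\frac{\log(1/\lambda)}{J(p)}+O\big(\log\log(1/\lambda)\big)\qquad(\lambda\to0).
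\]
\end{enumerate}
\end{theorem}

\begin{remark}
Giving $(x,y)$ to both parties and hiding $z$ turns an assisted code into a random code,
so no rate above $C_\bullet(\cn)$ is achievable. The conditions in (a) and (b) do not
involve $R$. The assisted capacity is therefore $C_\bullet(\cn)$ when they hold and zero
when they fail. For a symmetrizable channel, Theorems 2 and 3 of \cite{bn13} are the
case of (b) in which $\cn$ is a finite AVQC, $p_l$ is a fixed hidden source with
$I(X,Y)>0$, and $n_l=\lfloor l/r\rfloor$.
\end{remark}

\begin{remark}[Examples of sources]
The hidden source $p(x,y)=(1+\delta xy)/4$ on $\{\pm1\}^2$ has
$\beta=(1+\sqrt{1-\delta^2})/2$, so $J$ is of order $\delta^2$. With one sample per $r$
channel uses and $\delta=\delta_l$, the condition in (b) reads $l\delta_l^2\to\infty$.

Next let $X,Y,Z$ be observations of a uniform sign $T$ through independent binary
symmetric channels, with correlations $\delta_X,\delta_Y>0$ and $\delta_Z\ge0$ with $T$.
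Then $J>0$ if and only if $\delta_Z<\delta_X$. Indeed, if $\delta_Z\ge\delta_X$, the
jammer can degrade $Z$ to a copy of $X$ that is conditionally independent given $T$, and
then $P_q=\tilde P_q$. Otherwise every sign $X'$ produced from $Z$ has
$\E X'Y\le\delta_Z\delta_Y<\E XY$. So it is enough that the sender hears the source better
than the jammer, however poor the receiver's reception is.
\end{remark}

\begin{remark}[Examples of channels]
Every finite value of $L$ occurs. The classical channel with input $a\in\{0,1\}$, jammer
input $s\in\{0,\dots,L\}$ and output $a+s$ is symmetrizable of order $L$: the jammer adds
up independent measurement outcomes of $\rho_{a_1},\dots,\rho_{a_L}$. With order $L+1$,
the mean output of one use would increase by one with each of $L+2$ bits, although it
lies in $[0,L+1]$. The random capacity is positive by the formula of \cite{bbt}, since no
distribution of $s$ makes the output independent of $a$.

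Symmetrizability is also compatible with $\mathcal A_{\rm random}>0$ for QAVCs. Let
$\hr=\jr=\mathbb C^3$, and let $\cn$ deliver both inputs in uniformly random order. The
choice $\sigma(a)=\rho_a$ shows $L\ge1$. Withholding the classical order bit costs at most
one bit of coherent information per use, so $\mathcal A_{\rm random}\ge\log3-1$ by
\cite[Corollary 3]{bdnw}.
\end{remark}

\section{The Price of Symmetrizability}\label{sec:lower}

We begin by comparing the criteria. An entanglement code yields the message code
$\rho_{x,m}=\mathcal P_x(|m\rangle\langle m|)$, $D_{y,m}=\mathcal R_y^*(|m\rangle\langle m|)$.
The Cauchy--Schwarz inequality gives
\[
F_e(\mathcal M)\le\frac1M\sum_{m,i}|\langle m|A_i|m\rangle|^2
=\frac1M\sum_m\langle m|\mathcal M(|m\rangle\langle m|)|m\rangle .
\]
Hence $\eps_{\rm av}\le\eps_{\rm ent}$ and
$\mathcal A_{\rm random}\le\overline C_{\rm random}$. Clearly also
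$\eps_{\rm av}\le\eps_{\rm max}$. In this section it is thus enough to treat the average
error.

\begin{lemma}
If $\overline C_{\rm random}(\cn)>0$, then $L(\cn)<\infty$.
\end{lemma}

\begin{proof}
Let $(\rho_a)_{a\in\bA}$ be states that span the operators on $\hr$, with mean $\bar\rho$.
Put
\[
\mu:=\min_{\sigma\in\cs(\jr)}\frac1{|\bA|}\sum_a\|\cn_\sigma(\rho_a-\bar\rho)\|_2^2 .
\]
If $\mu=0$, some $\cn_\sigma$ is a constant channel. Then so is every
$\cn_{\sigma^{\otimes l}}$, and the capacity vanishes. Hence $\mu>0$.

Suppose that $\cn$ is symmetrizable of order $k$. Evaluate \eqref{eq:omega} at independent
uniform $a_0,\dots,a_k$ and let $\bar\sigma:=\E\sigma(a_1,\dots,a_k)$. Then
\[
\E[\omega|a_j]-\E\omega=\cn_{\bar\sigma}(\rho_{a_j}-\bar\rho)
\]
holds for $j=0$, and by symmetry for every $j$. The left side is the orthogonal projection
of $\omega$ onto the centred operator-valued functions of $a_j$, for the inner product
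$\E\tr\{A^*B\}$. These $k+1$ subspaces are mutually orthogonal. Bessel's inequality gives
$(k+1)\mu\le\E\|\omega\|_2^2\le1$.
\end{proof}

The lower bound refines the symmetrization attack of \cite{ericson,hughes}. Under this
attack every code induces a rule for the selection game.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Take a $p$-assisted message code with $M\ge2^{lR}$. We may assume $L\ge1$ and $M>L^2$,
since the claimed bound on its error is otherwise not positive. Apply Definition
\ref{def:order} to the states $\rho_{x,m}$, with $\bA=\bX\times[M]$ and $k=L$.

Let $m_0,\dots,m_L$ be independent and uniform on $[M]$, and let $\Omega$ be the event that
they are distinct. Its probability is at least $1-L(L+1)/(2M)\ge1-L^22^{-lR}$. Define
\[
t(x_0;x_1,\dots,x_L;y):=\E\Big[\tr\big\{D_{y,m_0}\,
\omega\big((x_0,m_0),\dots,(x_L,m_L)\big)\big\}\,\Big|\,\Omega\Big].
\]
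Both $\omega$ and the conditional law of the messages are permutation invariant. Hence $t$
is symmetric in $x_1,\dots,x_L$, and $t(x_j;x_{-j};y)$ is given by the same expression with
$D_{y,m_j}$ in place of $D_{y,m_0}$. On $\Omega$ we have $\sum_jD_{y,m_j}\le\one$. So $t$ is
an $L$-rule, and there is $q$ with $1-S(t,q)\ge\Lambda_L(p)$. Let the jammer use
\[
\sigma_z:=\sum_{x_1,\dots,x_L}q(x_1,\dots,x_L|z)\ \E\,\sigma\big((x_1,m_1),\dots,(x_L,m_L)\big).
\]
Regard $m_0$ as the transmitted message. Conditioned on $\Omega$, the probability of a
decoding error is $1-S(t,q)$. The average error is therefore at least
$\mathbb P(\Omega)\Lambda_L(p)$.
\end{proof}

\section{Short Lists with Independent False Entries}\label{sec:list}

Throughout this section $L=L(\cn)<\infty$ and $k:=L+1$. We show that the channel can be
converted into one that delivers its input together with $L$ false entries whose law does
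not depend on that input.

Since $\cn$ is not symmetrizable of order $k$, there are a block length $w$ and states
$(\rho_a)_{a\in\bA}$ on $\hr^{\otimes w}$ for which \eqref{eq:omega} cannot be made
symmetric. Fix a POVM $(\Pi_b)_{b\in\bB}$ on $\kr^{\otimes w}$ whose statistics determine
the state. Define operators $W(b|a)$ on $\jr^{\otimes w}$, a space whose dimension we call
$d$, by
\[
\tr\{\sigma W(b|a)\}=\tr\{\Pi_b\cn_\sigma(\rho_a)\}\qquad(\sigma\in\cs(\jr^{\otimes w})).
\]
Then $W(b|a)\ge0$ and $\sum_bW(b|a)=\one$. For words we write $\rho_{a^n}$, $\Pi_{b^n}$ and
$W(b^n|a^n)$ for the tensor products. By linearity,
$\tr\{\Pi_{b^n}\cn_\sigma(\rho_{a^n})\}=\tr\{\sigma W(b^n|a^n)\}$ for all
$\sigma\in\cs(\jr^{\otimes wn})$, entangled or not.

\begin{lemma}\label{lem:separation}
There are functions $f:\bA^{k+1}\times\bB\to[-1,1]$ and $g:\bA^k\to[-1,1]$ such that the
uniform average of $g$ is a number $2\gamma>0$ and, for all values of the free variables,
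\begin{align}
\sum_{\pi}f(a_{\pi(0)},\dots,a_{\pi(k)},b)&=0,\label{eq:antisym}\\
\frac1{|\bA|}\sum_{a_0,b}f(a_0,\dots,a_k,b)\,W(b|a_0)&\ge g(a_1,\dots,a_k)\one .\label{eq:drift}
\end{align}
Here $\pi$ runs over the permutations of $\{0,\dots,k\}$.
\end{lemma}

\begin{proof}
Consider the real arrays $\big(\tr\{\sigma(a_1,\dots,a_k)W(b|a_0)\}\big)_{a_0,\dots,a_k,b}$
for all maps $\sigma:\bA^k\to\cs(\jr^{\otimes w})$. They form a compact convex set. By the
choice of the $\rho_a$ and $\Pi_b$, it does not meet the subspace of arrays symmetric in
$a_0,\dots,a_k$. Strict separation gives an array $f$ that is orthogonal to this subspace
and has positive inner product with every element of the set. Scale it so that $|f|\le1$.
Orthogonality is \eqref{eq:antisym}.

Let $g(a_1,\dots,a_k)$ be the smallest eigenvalue of the left side of \eqref{eq:drift}. It
lies in $[-1,1]$. Choosing each $\sigma(a_1,\dots,a_k)$ to be a corresponding eigenstate
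shows that the sum of all values of $g$ is positive.
\end{proof}

We first build an ordinary list code. As in \cite{cn,hughes}, a candidate survives only if
it beats every tuple of competitors. Put
\[
\alpha_0:=\frac{\gamma^2}{4(k+1)},\qquad\nu:=\lfloor\alpha_0n\rfloor,\qquad N:=2^\nu,
\qquad\text{so that}\quad N^{k+1}\le e^{\gamma^2n/4}.
\]

\begin{lemma}\label{lem:list}
For all large $n$ there are words $\mathbf a_1,\dots,\mathbf a_N\in\bA^n$ and $k$-element
sets $\Gamma(b^n)\subset[N]$, $b^n\in\bB^n$, such that
\[
\frac1N\sum_{i=1}^N\ \sum_{b^n:\,i\notin\Gamma(b^n)}W(b^n|\mathbf a_i)\le N^{-1/2}\,\one .
\]
\end{lemma}

\begin{proof}
Draw all letters $a_{i,s}$, $i\in[N]$, $s\in[n]$, independently and uniformly. By a tuple we
mean $\mathbf j=(j_1,\dots,j_k)$ with distinct entries in $[N]$. For $i$ not occurring in
$\mathbf j$ put
\[
F(i,\mathbf j,b^n):=\sum_{s=1}^nf(a_{i,s},a_{j_1,s},\dots,a_{j_k,s},b_s).
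\]
Say that $i$ survives at $b^n$ if $F(i,\mathbf j,b^n)>0$ for all tuples not containing $i$.
If $k+1$ indices survived, summing over their orderings would contradict
\eqref{eq:antisym}. We can thus take for $\Gamma(b^n)$ a $k$-element set containing all
survivors.

Call $\mathbf j$ good if $\sum_sg(a_{j_1,s},\dots,a_{j_k,s})\ge\gamma n$. By Hoeffding's
inequality, all tuples are good with probability at least $1-N^ke^{-\gamma^2n/2}$, which
tends to one. Fix the words of a good tuple $\mathbf j$ and average over $\mathbf a_i$ alone.
With $\theta=\gamma/2$,
\begin{equation}\label{eq:mgf}
\E_{\mathbf a_i}\!\sum_{b^n:\,F(i,\mathbf j,b^n)\le0}\!W(b^n|\mathbf a_i)
\le\bigotimes_{s=1}^n\Big(\frac1{|\bA|}\sum_{a,b}
e^{-\theta f(a,a_{j_1,s},\dots,a_{j_k,s},b)}W(b|a)\Big)
\le e^{-\gamma^2n/4}\,\one .
\end{equation}
For the last step use $e^{-u}\le1-u+u^2$ on $[-1,1]$ and \eqref{eq:drift}. They show that
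the $s$-th factor, which is positive, has norm at most
$\exp(-\theta g(a_{j_1,s},\dots,a_{j_k,s})+\theta^2)$.

The errors of different indices are dependent, because each word is also a competitor of the
others. To separate the two roles, identify $[N]$ with $\{0,1\}^\nu$. Let $\mathcal T$ be the
family of sets obtained by prescribing at least one and at most $k$ digits, so that
$|\mathcal T|\le(2\nu)^k$. If $i$ does not occur in $\mathbf j$, some $T\in\mathcal T$
contains $i$ and no entry of $\mathbf j$: for each entry, prescribe a digit of $i$ in which
that entry differs from $i$.

For $i\in T\in\mathcal T$ let $E_i^T$ be the sum of $W(b^n|\mathbf a_i)$ over those $b^n$ for
which $F(i,\mathbf j,b^n)\le0$ for some good tuple $\mathbf j$ with all entries outside $T$.
Condition on the words outside $T$. The operators $E_i^T$, $i\in T$, are then independent and
lie between $0$ and $\one$. By \eqref{eq:mgf} their means are at most
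$N^ke^{-\gamma^2n/4}\one\le\one/N$. Now \eqref{eq:chernoff} gives
\[
\E\sum_{T\in\mathcal T}\Big\|\sum_{i\in T}E_i^T\Big\|\le(2\nu)^k(2+n\ln d)=o(\sqrt N).
\]
By Markov's inequality, for large $n$ there is a choice of words for which all tuples are good
and this sum of norms is at most $\sqrt N$. For that choice, $i\notin\Gamma(b^n)$ implies that
$W(b^n|\mathbf a_i)$ is a summand of some $E_i^T$. The lemma follows.
\end{proof}

The false entries of $\Gamma(b^n)$ may still depend on the transmitted index. We remove this
dependence by labelling the indices at random.

\begin{lemma}\label{lem:independent}
There is $\alpha>0$ such that for all large $l$ and every alphabet $\bU$ with
$|\bU|\le2^{\alpha l}$ there are states $(\tau_u)_{u\in\bU}$ on $\hr^{\otimes l}$ and a POVM
$(\Xi_V)_{V\in\bU^{(L+1)}}$ on $\kr^{\otimes l}$ with the following property. For every
$\sigma\in\cs(\jr^{\otimes l})$ there is $Q_\sigma\in\mathfrak P(\bU^{(L)})$ such that, for all
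$u\in\bU$ and all $h:\bU^{(L+1)}\to[0,1]$,
\begin{equation}\label{eq:independent}
\sum_Vh(V)\tr\{\Xi_V\cn_\sigma(\tau_u)\}\ \ge\ \sum_vQ_\sigma(v)\,h(u+v)-2^{-\alpha l}.
\end{equation}
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:list} with $n=\lfloor l/w\rfloor$. The remaining channel uses receive a fixed
input and their outputs are discarded, so we may replace $\sigma$ by its marginal on the first
$wn$ systems. Fix $0<\alpha<\alpha_0/(8w(L+2))$ and write $U=|\bU|$. For large $l$ we have
$U^{L+2}\le N^{1/8}$ and $2N^{-1/4}\le2^{-\alpha l}$.

Let $\phi:[N]\to\bU$ be uniformly random. Images of sets under $\phi$ are understood as
multisets. For $u\in\bU$ and $v\in\bU^{(L)}$ define
\begin{gather*}
G_i(v):=\sum_{b^n:\ i\in\Gamma(b^n),\ \phi(\Gamma(b^n)\setminus\{i\})=v}W(b^n|\mathbf a_i),
\qquad\zeta_u:=\frac UN|\phi^{-1}(u)|,\\
\Delta(u,v):=\frac UN\sum_{i=1}^N\Big(1_{\{\phi(i)=u\}}-\frac1U\Big)G_i(v).
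\end{gather*}
We bound $\Delta$ by the standard decoupling device of a random subset. For $T\subset[N]$ let
$G_i^T(v)$ be the part of the sum $G_i(v)$ in which $\Gamma(b^n)\cap T=\{i\}$. If $T$ is uniformly
random, then $G_i(v)=2^k\E_TG_i^T(v)$. For fixed $T$, the operator $G_i^T(v)$ lies between $0$ and
$\one$, vanishes unless $i\in T$, and depends only on the labels outside $T$. Apply Jensen's
inequality to the average over $T$. Then condition on $T$ and on the labels outside $T$, and apply
\eqref{eq:khintchine} to the labels inside $T$. This gives
\[
\E\|\Delta(u,v)\|\le2^kU\sqrt{2\ln(2d^n)/N}.
\]
Moreover $\E|\zeta_u-1|\le\sqrt{U/N}$, since $\zeta_u$ has mean one and variance at most $U/N$.
There are at most $U^{L+1}$ pairs $(u,v)$. Hence some $\phi$ satisfies
\begin{equation}\label{eq:labels}
\sum_u|\zeta_u-1|+\sum_{u,v}\|\Delta(u,v)\|
\le N^{-3/8}\Big(1+2^k\sqrt{2\ln(2d^n)}\Big)\le N^{-1/4},
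\end{equation}
where the last step holds for large $l$, independently of $\bU$. Fix such a $\phi$. By
\eqref{eq:labels} no fibre $\phi^{-1}(u)$ is empty.

Let $\tau_u$ be the uniform mixture of the states $\rho_{\mathbf a_i}$ with $\phi(i)=u$. Let $\Xi_V$
be the sum of the $\Pi_{b^n}$ with $\phi(\Gamma(b^n))=V$. Given $\sigma$, put
$Q'(v):=N^{-1}\sum_i\tr\{\sigma G_i(v)\}$. By Lemma \ref{lem:list} its total mass lies in
$[1-N^{-1/2},1]$. Add the missing mass to an arbitrary point to obtain $Q_\sigma$.

Let $P\in[0,1]$ be the left side of \eqref{eq:independent}. Keeping only the outcomes whose list
contains the transmitted index, we find
\[
\zeta_uP\ \ge\ \frac UN\sum_{i\in\phi^{-1}(u)}\sum_vh(u+v)\tr\{\sigma G_i(v)\}
=\sum_vh(u+v)\big(Q'(v)+\tr\{\sigma\Delta(u,v)\}\big).
\]
Since $P\ge\zeta_uP-|\zeta_u-1|$, inequality \eqref{eq:labels} yields
$P\ge\sum_vQ_\sigma(v)h(u+v)-N^{-1/2}-N^{-1/4}$, as required.
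\end{proof}

\section{Impact of a Source on Message and Entanglement Transmission}\label{sec:upper}

We need one known coding theorem, which is obtained in \cite[Section II]{bdnw}. Propositions 1 and 2
of that paper turn a code with error $\eps$ for the compound channel
$\{\cn_\sigma\}_{\sigma\in\cs(\jr)}$ into a random code with error at most
$(l+1)^{(\dim\jr)^2}\eps$. They are applied to the exponentially reliable compound codes of
\cite{bb,mosonyi,bbn}.

\begin{lemma}[\cite{bdnw}]\label{lem:random}
Let $\bullet\in\{\mathrm{av},\mathrm{ent}\}$ and $0<R'<C_\bullet(\cn)$. There is $\eta>0$ such that
for all large $l$ there is a random $(l,M)$ code with $M\ge2^{lR'}$ and error at most $2^{-\eta l}$.
\end{lemma}

The error of an unassisted code against a state $\sigma$ is affine in $\sigma$. It therefore equals
$\tr\{\sigma E\}$ for an \emph{error operator} $0\le E\le\one$ on $\jr^{\otimes l}$. Under the
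maximal error criterion there is one such operator $E_m$ for each message. The next lemma is the
random code reduction of \cite{ahlswede,bdnw}, in the form we need.

\begin{lemma}\label{lem:key}
Let $\bullet$ be any of the three criteria and $0<R'<C_\bullet(\cn)$. There are $\eta,c_1>0$ such
that for all large $l$ and every $K\geq1$ there are $K$ unassisted $(l,M)$ codes, with a common
$M\ge2^{lR'}$, whose error operators satisfy
\[
\Big\|\frac1K\sum_{\kappa=1}^KE^\kappa\Big\|\le2^{1-\eta l}+\frac{c_1l}K .
\]
Under the maximal error criterion this holds with $E_m^\kappa$ in place of $E^\kappa$, for every $m$.
\end{lemma}

\begin{proof}
The random code of Lemma \ref{lem:random} satisfies $\|\E E\|\le2^{-\eta l}$. Draw $K$ independent
samples from it and apply \eqref{eq:chernoff} with $D=(\dim\jr)^l$. For the maximal error, first
relabel the messages by a uniformly random cyclic shift. Then $\|\E E_m\|\le2^{-\eta l}$ for every
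$m$, and we apply \eqref{eq:chernoff} to $\bigoplus_mE_m$, with $D=M(\dim\jr)^l$. The average success
probability of any code is at most $(\dim\kr)^l/M$. Hence $M\le2(\dim\kr)^l$ for large $l$, and again
$\ln D=O(l)$.
\end{proof}

The protocol is now simple. The sender draws a private key and sends it, together with his observation
$x$, by the code of Lemma \ref{lem:independent}. The receiver plays the selection game on the list and
decodes the rest of the block with the key of the selected entry.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Choose $R<R'<C_\bullet(\cn)$ and put $l_2=\lceil lR/R'\rceil$, $l_1=l-l_2$. There is $\delta>0$ with
$l_1,l_2\ge\delta l$ for large $l$. Let $K=\lfloor2^{\alpha\delta l/2}\rfloor$ and assume
$|\bX|\le2^{\alpha\delta l/2}$. Apply Lemma \ref{lem:independent} at length $l_1$ to
$\bU=\bX\times[K]$. Apply Lemma \ref{lem:key} at length $l_2$, and call the resulting codes
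$(\rho^\kappa_m,D^\kappa_m)_m$ or $(\mathcal P^\kappa,\mathcal R^\kappa)$. They have $M\ge2^{lR}$.
Let $t$ be an optimal $L$-rule for $p$.

The receiver measures $(\Xi_V)$ on the first $l_1$ outputs and writes $V$ in some fixed order as
$(x_0,\kappa_0),\dots,(x_L,\kappa_L)$. He selects the entry $j$ with probability $t(x_j;x_{-j};y)$ and
adopts its key. With the remaining probability he adopts the key $1$. This defines a POVM
$(B_{y,\kappa})_{\kappa\in[K]}$. The complete codes are
\begin{align*}
\rho_{x,m}&:=\frac1K\sum_\kappa\tau_{(x,\kappa)}\otimes\rho_m^\kappa,&
D_{y,m}&:=\sum_\kappa B_{y,\kappa}\otimes D_m^\kappa,\\
\mathcal P_x(\cdot)&:=\frac1K\sum_\kappa\tau_{(x,\kappa)}\otimes\mathcal P^\kappa(\cdot),&
\mathcal R_y(A\otimes A')&:=\sum_\kappa\tr\{B_{y,\kappa}A\}\,\mathcal R^\kappa(A').
\end{align*}

Define $0\le H_{x,y,\kappa}\le\one$ on $\jr^{\otimes l_1}$ by
$\tr\{\sigma H_{x,y,\kappa}\}=\tr\{B_{y,\kappa}\cn_\sigma(\tau_{(x,\kappa)})\}$. Fix jammer states
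$\sigma_z$, with marginals $\sigma_z'$ and $\sigma_z''$ on the two parts of the block. Under the maximal
error criterion, also fix $m$ and read $E^\kappa$ as $E_m^\kappa$.

Success probability and entanglement fidelity are sums of nonnegative terms, one for each pair of a sent
and an adopted key. Keep the terms in which the two keys agree. This gives the lower bound
\begin{multline}\label{eq:split}
\sum_{x,y,z}p(x,y,z)\frac1K\sum_\kappa
\tr\big\{\sigma_z\big(H_{x,y,\kappa}\otimes(\one-E^\kappa)\big)\big\}\\
\ge\sum_{x,y,z}p(x,y,z)\frac1K\sum_\kappa\tr\{\sigma_z'H_{x,y,\kappa}\}
-\Big\|\frac1K\sum_\kappa E^\kappa\Big\| .
\end{multline}
The expression for the retained terms is clear for product states and extends to all $\sigma_z$ by
linearity. The inequality uses $H\otimes(\one-E)\ge H\otimes\one-\one\otimes E$ and the fact that
$\sigma_z''$ does not depend on $\kappa$.

Let $h_{y,\kappa}(V)$ be the probability of adopting $\kappa$, given $V$ and $y$. If the multiset $v$ has
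$\bX$-components $x_1,\dots,x_L$, then the symmetry of $t$ gives
\[
h_{y,\kappa}\big((x,\kappa)+v\big)\ge t(x;x_1,\dots,x_L;y).
\]
Let $q(\cdot|z)$ be the law of these components, in some fixed order, when $v$ is drawn from
$Q_{\sigma_z'}$. It does not depend on $x$, $y$ or $\kappa$. By \eqref{eq:independent}, the first term on
the right of \eqref{eq:split} is at least
$S(t,q)-2^{-\alpha l_1}\ge1-\Lambda_L(p)-2^{-\alpha\delta l}$. Consequently
\[
\eps_\bullet(l,R,p)\le\Lambda_L(p)+2^{-\alpha\delta l}+2^{1-\eta\delta l}+c_1l/K .
\]
Any $0<c<\min\{\alpha\delta/2,\eta\delta\}$ now gives \eqref{eq:main} for large $l$. None of the constants
or thresholds depends on $p$.
\end{proof}

\section{The Value of the Selection Game}\label{sec:game}

We compare the game with its case $L=1$, which is a binary testing problem. The additivity of $J$ follows
from the minimax argument that is familiar for Hellinger affinities between convex sets of distributions
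\cite{lecam}. For hidden sources, additivity and the operator norm formula are known properties of
$J_{1/2}$ \cite{lp}.

\begin{proof}[Proof of Theorem \ref{thm:game}]
(a) We first show
\begin{equation}\label{eq:compare}
\Lambda_1(p)\le\Lambda_L(p)\le L\Lambda_1(p).
\end{equation}
If $t$ is an $L$-rule and $x^*\in\bX$, then $t(x;x',x^*,\dots,x^*;y)$ is a $1$-rule whose worst-case success
probability is at least that of $t$. This is the first inequality.

For the second, let $t_1$ be an optimal $1$-rule and put
$t(x_0;x_1,\dots,x_L;y):=\prod_{j=1}^Lt_1(x_0;x_j;y)$. Let all pairs of indices in $\{0,\dots,L\}$ play
independent matches, in which $i$ beats $j$ with probability $t_1(x_i;x_j;y)$ and draws are allowed. Then
$t(x_j;x_{-j};y)$ is the probability that $j$ wins all its matches. These events are disjoint, so $t$ is an
$L$-rule. Since $1-t\le\sum_{j\geq1}(1-t_1(x_0;x_j;y))$, its failure probability is at most $L\Lambda_1(p)$.

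For $L=1$ and fixed $q$, exchanging $x$ and $x'$ shows
$S(t,q)\le\frac12\sum\max\{P_q,\tilde P_q\}$. Equality holds when $t$ is $1$, $\frac12$ or $0$ according as
$P_q$ is larger than, equal to or smaller than $\tilde P_q$. The minimax theorem gives
\begin{equation}\label{eq:testing}
\Lambda_1(p)=\max_q\frac12\sum_{x,x',y}\min\{P_q,\tilde P_q\}.
\end{equation}
Now $\min\{P_q,\tilde P_q\}\le(P_q\tilde P_q)^{1/2}$, and by the Cauchy--Schwarz inequality
\[
\Big(\sum(P_q\tilde P_q)^{1/2}\Big)^2\le\sum\min\{P_q,\tilde P_q\}\cdot\sum\max\{P_q,\tilde P_q\}
\le2\sum\min\{P_q,\tilde P_q\}.
\]
Thus $\beta^2/4\le\Lambda_1\le\beta/2$, and (a) follows from \eqref{eq:compare}.

(b) Product channels $q$ give $\beta(p\otimes p')\ge\beta(p)\beta(p')$. For the converse, let $\psi$ range
over the real functions with $\psi(x,x',y)=-\psi(x',x,y)$. Since
$\inf_{s\in\mathbb R}(ae^s+be^{-s})=2\sqrt{ab}$ for $a,b\ge0$, we have
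$\sum(P_q\tilde P_q)^{1/2}=\inf_\psi\sum P_qe^\psi$. The sum on the right is continuous, convex in $\psi$ and
affine in $q$, and $q$ ranges over a compact convex set. Sion's minimax theorem yields
\[
\beta(p)=\inf_\psi\sum_z\max_{x'}\sum_{x,y}p(x,y,z)\,e^{\psi(x,x',y)} .
\]
For $p\otimes p'$ the sum $\psi+\psi'$ is admissible, and for it the expression factorizes. Hence
$\beta(p\otimes p')\le\beta(p)\beta(p')$. This proves additivity, and with (a) the upper bound.

For the lower bound let $q$ attain $\beta=\beta(p)$, which is positive by the first step of (c) below. Let
$\Sigma_n$ be the sum of $n$ independent copies of $\ln(P_q/\tilde P_q)$ under the distribution
$(P_q\tilde P_q)^{1/2}/\beta$. The summands are bounded, and they are centred because exchanging $x$ and $x'$
changes their sign. Inserting $q^{\otimes n}$ in \eqref{eq:testing} gives
\[
\Lambda_L(p^{\otimes n})\ge\Lambda_1(p^{\otimes n})\ge\tfrac12\beta^n\,\E e^{-|\Sigma_n|/2}.
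\]
If the summands vanish, the expectation is one. Otherwise let $s^2>0$ be their variance. The Berry--Esseen
theorem provides a constant $b$ such that, for every $a>0$,
\[
\liminf_{n\to\infty}\sqrt n\ \mathbb P(|\Sigma_n|\le a)\ge\sqrt{2/\pi}\,\frac as-b .
\]
The right side is positive for large $a$. Since the expectation is positive for each $n$, the constant $c_p$
exists.

(c) For uniform $q$ the terms with $x=x'$ alone give $\beta\ge1/|\bX|$. The Cauchy--Schwarz inequality gives
$\beta\le1$, with equality exactly if $P_q=\tilde P_q$ for some $q$. For a hidden source
$P_q(x,x',y)=p(x,y)q(x')$, so
\[
\beta(p)=\max_q\sum_y\Big(\sum_x\sqrt{p(x,y)}\sqrt{q(x)}\Big)^2 .
\]
This is the squared norm of $(\sqrt{p(x,y)})$, because a matrix with nonnegative entries attains its norm at a
nonnegative unit vector. The matrix has Hilbert--Schmidt norm one. Its operator norm is therefore one exactly if
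it has rank one, that is, if $X$ and $Y$ are independent.

(d) For the trivial source a rule is a number $t$ with $(L+1)t\le1$. For the key, $\beta=1/K$, so
$\Lambda_L\le L/(2K)$ by (a). Conversely, let the jammer insert the values $1,\dots,L$. With probability $L/K$
the true value $x$ is among them. It then occurs twice in the list, and the constraint on rules forces
$t(x;1,\dots,L;y)\le\frac12$.
\end{proof}

\section{The Least Amount of Correlation}\label{sec:amount}

\begin{proof}[Proof of Theorem \ref{thm:amount}]
By Theorem \ref{thm:main} and Theorem \ref{thm:game}(a), for large $l$ every source satisfies
$\eps_\bullet(l,R,p)\ge\frac182^{-2J(p)}$. Together with the additivity of $J$, this proves necessity in (a)
and (b). If $|\bX|\le2^{cl}$, we also have $\eps_\bullet(l,R,p)\le\frac L22^{-J(p)}+2^{-cl}$, which proves
sufficiency in (a).

For sufficiency in (b), let $a_l:=n_lJ(p_l)\to\infty$ and $n_l':=\lceil n_l/\sqrt{a_l}\rceil$. Then
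$n_l'=o(l)$ and $n_l'J(p_l)\to\infty$, and eventually $n_l'\le n_l$. Apply (a) to the first $n_l'$ samples. The
unused samples are independent of these. Averaging the jammer's states over them gives a strategy that depends
only on the used samples, so they do not increase the error.

In (c) put $n=\lfloor l/r\rfloor$. Then $|\bX|^n\le2^{cl}$, and $2^{-cl}\le2^{-nJ(p)}$ because
$J(p)\le\log|\bX|$. For large $l$, Theorem \ref{thm:main} and Theorem \ref{thm:game}(b) give
\[
\tfrac12c_p\,n^{-1/2}2^{-nJ(p)}\le\eps_\bullet(l,R,p^{\otimes n})\le\big(\tfrac L2+1\big)2^{-nJ(p)},
\]
and the exponent follows.

In (d) the limit equals $\Lambda_L(p^{\otimes n})$. By Theorem \ref{thm:game}(b), for small $\lambda$ the least
admissible $n$ satisfies
\[
n\le\Big\lceil\frac{\log(L/(2\lambda))}{J(p)}\Big\rceil
\qquad\text{and}\qquad
nJ(p)\ge\log\frac1\lambda+\log c_p-\frac12\log n .
\]
Inserting the first bound into the last term of the second completes the proof.
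\end{proof}

\begin{remark}\label{rem:alphabet}
For $L\geq1$ the upper bound in \eqref{eq:main} fails without a restriction on $|\bX|$. Let $p$ be the hidden
source that is uniform on the incident point--hyperplane pairs of the projective space of dimension $n\geq2$ over
a field with $s$ elements. The incidence matrix has row and column sums $k=(s^n-1)/(s-1)$ and size $v=sk+1$. Two
distinct points lie on $k-s^{n-1}$ common hyperplanes, so its singular values are $k$ (once) and $s^{(n-1)/2}$.
Thus $\beta(p)=k/v<1/s$ and $\Lambda_L(p)<L/(2s)$.

On the other hand, the matrix $(p(x,y)-v^{-2})$ has norm at most $s^{-(n-1)/2}/v$. Apply the Cauchy--Schwarz
inequality to the Hilbert--Schmidt inner products $\tr\{D_{y,m}\cn_\sigma(\rho_{x,m})\}$. It shows that replacing
$p$ by the product of its marginals changes the average error of any code by at most
$s^{-(n-1)/2}(\dim\kr)^{l/2}$. A product source can be absorbed into an unassisted code. So for fixed $l$ and $s$,
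the lower limit of $\eps_{\rm av}(l,R,p)$ as $n\to\infty$ is at least $(1-L^22^{-lR})L/(L+1)$. For large $l$ and
$s$ this exceeds $\Lambda_L(p)+2^{-cl}$.
\end{remark}

\medskip\noindent
\emph{Final Remarks.} The game and the quantity $J$ are finite optimization problems. The definition of $L(\cn)$,
like the symmetrizability condition of \cite{abbn}, involves all block lengths, and we give no single-letter formula
for it. The thresholds and the exponent in Theorem \ref{thm:amount} depend on it only through the condition
$L(\cn)\ge1$. For small $r$ the lower bound in \eqref{eq:main} still shows that the error exponent of a symmetrizable
channel is at most $J(p)/r$, but we do not determine it there. Sources with quantum components are not treated here.

\end{document}
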